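\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\av}[1]{\overline{#1}}

\begin{document}
\title{How much abstinence can increase prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When people with few partners abstain, the remaining partners become riskier and a disease may spread more widely. This paper finds the exact extent of the paradox in the standard model of an endemic infection with random matching and finitely many activity types. Abstinence may vary with type, time and infection status, provided that nobody exceeds their baseline activity. In every population, the worst case for long-run average prevalence is the permanent exit of a (possibly empty) group of the least active. Across populations, the worst-case increase is an explicit function of baseline prevalence. Its maximum is $(5\sqrt5-11)/2$, about $9.02$ percentage points, and it is positive exactly when baseline prevalence is below $(3-\sqrt5)/2\approx 38.2\%$. If everyone's activity is permanently cut by the same amount, then the corresponding sharp constants are about $4.29$ points and $8.95\%$.
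\end{abstract}

A campaign for fewer sexual partners changes who is left to be met. \cite{heinsalu2019} shows that a uniformly stronger taste for abstinence can make a random partner likelier to be infected and leave everyone worse off. That result concerns two types of people in the short run. The infection rate of each type is held fixed, so the number of sick people does not change. A health authority also needs to know what happens once the riskier pool starts to produce infections. In which populations does abstinence eventually make more people sick, and how many more?

Signing a derivative at a steady state does not answer these questions. Adverse selection may trigger large changes in behaviour, such as the exit of an entire type. People who learn that they are infected may stop taking precautions, and behaviour need not settle down. For example, low-activity people might withdraw while infection builds up among the others, and then return to a contaminated pool.

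This paper allows all these responses in a one-population susceptible-infected model with random matching. The only restriction on behaviour is that nobody is more active than at baseline. The outcome is the long-run time average of the infected fraction of the whole population.

The first main result (Theorem~\ref{thm:cutoff}) is that no pattern of abstinence is worse than a cutoff, at which the least active leave for good and the others change nothing. This yields a necessary and sufficient condition, in terms of baseline data, for some form of abstinence to raise prevalence.

The second main result (Theorem~\ref{thm:frontier}) is a formula for the worst-case increase at each baseline prevalence. The increase is at most about nine percentage points, and shrinks to zero as baseline prevalence rises to $38.2\%$. Two types suffice to reach the bound, with the low type switching from active to inactive. The transition between equilibria that \cite{heinsalu2019} studies is therefore the worst case among all populations and all patterns of abstinence.

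The uniform campaigns that motivate that paper obey tighter sharp bounds (Theorem~\ref{thm:uniform}). They can create an endemic disease where there was none, but whenever they raise steady-state prevalence, it stays below $9\%$.

\subsection*{Literature}

The paradox goes back to \cite{whitaker+renton1992}, \cite{kremer1994} and \cite{kremer+morcom1998}. The last two study marginal changes in constant activity, and find the activity levels below which having fewer partners raises steady-state prevalence. The marginal calculations in the present paper are of the same kind, and no novelty is claimed for them. The contribution is global: the changes may be large and may depend on time and infection status, and the worst-case size of the effect is determined exactly. \cite{kremer1996} derives activity from preferences, and \cite{heinsalu2019} uses that framework to compare abstinence with prevention in the short run.

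\cite{muscillo+2020} use the same epidemiological model as here to show that a common cut in contacts can move a disease above the endemic threshold. The present paper finds how many people can be infected as a result. Precautions also backfire when links in a network are rewired \citep{leung+2018} and in a model of addiction with relapse \citep{sanchez2026}. To the author's knowledge, this literature contains no sharp bound on the harm.

Worst cases have been computed for a different question, in which activity is given and the mixing pattern is unknown. \cite{kaplan+lee1990} bound endemic prevalence, and \cite{bizzotto+2026} bound the reproduction number and the final size of an outbreak. The current work instead compares a population before and after its activity falls.

In control theory, \cite{sadeghi+2019} and \cite{katriel2019} show that a fluctuating inflow cannot raise the average occupancy of a single saturating compartment. \cite{massas+margaliot2026} obtain a result of this kind for the flow through a chain of compartments. The case $l=0$ of Lemma~\ref{lem:ce} below is essentially the single-compartment result. It does not suffice here, because the inflow is generated by the infected themselves and the worst case usually has some people leave. The case $l>0$ requires a different argument.

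\section{Abstinence with endogenous infection rates}
\label{sec:model}

A unit mass of people is divided into finitely many types $k$, with shares $\alpha_k>0$. Type $k$ has \emph{baseline activity} (rate of matching) $a_k\geq0$. Write $\E$ for the population average, and assume $A:=\E[a]>0$. Infected people recover, or are replaced by uninfected newcomers, at rate $1$. Activity is measured in units that make the transmission probability $1$.

At time $t$, a fraction $Y_k(t)$ of type $k$ is infected. An \emph{abstinence path} consists of initial infection rates and measurable functions $i^S_k(t),i^I_k(t)\in[0,a_k]$, the mean activities of the susceptible and the infected members of each type. Matching is random, so the \emph{pool prevalence} $W$ and the infection rates satisfy
\begin{align}
\label{dyn}
W=\frac{\E[i^IY]}{\E[i^IY+i^S(1-Y)]},\qquad \dot Y_k=i^S_kW(1-Y_k)-Y_k,
\end{align}
with $W=0$ if the pool is empty. \emph{Prevalence} is $P(t):=\E[Y(t)]$ and \emph{long-run prevalence} is
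\begin{align*}
Q:=\limsup_{T\to\infty}\frac1T\int_0^TP(t)\,dt .
\end{align*}
No assumption is made on preferences, information or expectations, except that they keep activity weakly below baseline. The baseline may be the behaviour before a campaign, or the behaviour that people would choose in the absence of the disease.

Let $f(x):=x/(1+x)$ and $x_+:=\max\{x,0\}$. Under a constant pool prevalence $v$, people with activity $a$ are eventually infected with probability $f(av)$. Define
\begin{align*}
F(v):=\E[f(av)],\qquad G(v):=(1-v)\E[af(av)],\qquad v\in[0,1],
\end{align*}
which are the mass of infected people and the flow of infections they cause. The function $F$ is strictly increasing and each $(1-v)f(av)$ is concave in $v$. If the reproduction number $\E[a^2]/A$ exceeds $1$, let $W_0\in(0,1)$ be the unique solution of
\begin{align}
\label{ss}
\E\left[\frac{a^2}{1+aW_0}\right]=A .
\end{align}
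Otherwise, let $W_0=0$. When everyone keeps to baseline activity and some active people are initially infected, $Y_k(t)$ converges to $Y_{k0}:=f(a_kW_0)$ \citep{lajmanovich+yorke1976}. \emph{Baseline prevalence} is $P_0:=F(W_0)$. The following standard facts apply to any population with constant activities.

\begin{lemma}
\label{lem:ss}
For $v\in(0,1]$, the expressions $W_0-v$, $G(v)-F(v)$ and $v(1-v)A-F(v)$ have the same sign. Moreover, $P_0=G(W_0)=W_0(1-W_0)A$ and $P_0\leq mW_0$, where $m$ is the mass of people with positive activity.
\end{lemma}
\begin{proof}
The signs and the equalities follow from
\begin{align*}
G(v)-F(v)=v\left(\E\left[\frac{a^2}{1+av}\right]-A\right)=(1-v)A-\frac{F(v)}{v}.
\end{align*}
Infection rates increase in activity, so their activity-weighted mean $W_0$ is at least their mean $P_0/m$ among the active.
\end{proof}

A \emph{cutoff} is a vector of fractions $\sigma_k\in[0,1]$ such that, for some threshold $l$, $\sigma_k=1$ if $a_k>l$ and $\sigma_k=0$ if $a_k<l$. The fraction $\sigma_k$ of type $k$ keeps its baseline activity and the rest abstain forever. Nobody leaving is one of the cutoffs. Write $F_\sigma,G_\sigma,W_\sigma,P_\sigma$ for the counterparts of $F,G,W_0,P_0$, so for example $F_\sigma(v)=\E[\sigma f(av)]$. A cutoff with some initially infected stayers is an abstinence path with $Q=P_\sigma$.

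\section{The long-run harm from abstinence}
\label{sec:results}

This section begins with the worst case in a given population. It then maximises over populations, and finally turns to uniform campaigns. Omitted proofs are in the Appendix.

\begin{thm}
\label{thm:cutoff}
For every population and every abstinence path, there is a cutoff $\sigma$ with $Q\leq P_\sigma$.
\end{thm}

Among steady states, the intuition is simple. A given number of infected people transmit the most when they are the most active people, and a cutoff concentrates infection on them. The difficulty is to exclude gains from timing. The proof weights each date by the future illness attributable to one more carrier with the threshold activity. It then shows that a fluctuating pool prevalence does no more harm than a constant one equal to its weighted mean. The same constant works for all types above the threshold.

Say that abstinence \emph{can backfire} in a population if some abstinence path has $Q>P_0$. Denote the smallest positive baseline activity by $a_{\min}$.

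\begin{prop}
\label{prop:when}
If $P_0=0$, then abstinence can backfire iff $\max_ka_k>1$. If $P_0>0$, then it can backfire iff
\begin{align}
\label{test}
a_{\min}\,\E[Y_0(1-Y_0)]<\frac{\E[Y_0^2]}{W_0}-\frac{W_0P_0}{(1-W_0)^2}.
\end{align}
\end{prop}

Condition~(\ref{test}) says that the exit of a few of the least active people raises steady-state prevalence. If this one small change is harmless, then so is every abstinence path.

The size of the harm is considered next. Let $\varphi:=(1+\sqrt5)/2$ and, for $P\in[0,1)$, define
\begin{align}
\label{Delta}
\Delta(P):=\sup_{0<x<1<z,\;Pz<1}\ \frac{x(z-1)}{z-x}\left[\frac{(1-x)(1-Pz)^2}{z(1-Pxz)}-P\right].
\end{align}

\begin{thm}
\label{thm:frontier}
1) The supremum of $Q-P_0$ over all populations with baseline prevalence $P_0$ and all abstinence paths equals $\Delta(P_0)$. The supremum is unchanged if there are only two types and the less active type abstains completely.
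\\ 2) The function $\Delta$ is nonincreasing, with $\Delta(0)=\varphi^{-5}$. Thus every abstinence path satisfies
\begin{align*}
Q\leq P_0+\frac{5\sqrt5-11}{2}.
\end{align*}
3) $\Delta(P)>0$ iff $P<\varphi^{-2}=(3-\sqrt5)/2$. Abstinence also cannot backfire if $W_0\geq\varphi^{-2}$.
\end{thm}

For $P>0$, the variables $x$ and $z$ in~(\ref{Delta}) are the baseline infection rates of the two types relative to the population mean. Numerically, at baseline prevalences of $5\%$, $10\%$, $20\%$ and $30\%$, the worst-case increases are about $6.3$, $4.1$, $1.2$ and $0.1$ percentage points. The bound in part 2 is attained.

\begin{example}
\label{ex:golden}
Let a share $\varphi^{-2}\approx0.38$ have activity $\varphi^2/2\approx1.31$ and the rest activity $1/2$. Then $\E[a^2]=\E[a]$, so the disease dies out. If the low type abstains, then the number of matches falls by $38\%$, but a fraction $1-2/\varphi^2=\varphi^{-3}$ of the high type ends up infected. Long-run prevalence rises from $0$ to $\varphi^{-5}$.
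\end{example}

To connect abstinence paths to campaigns, give type $k$ the payoff $i\theta_k-\psi i^2-ciW$ from activity $i\geq0$, as in \cite{heinsalu2019}. Here $\psi>0$, and $c>0$ is the cost of infection. In a \emph{steady-state equilibrium}, $i_k=(\theta_k-cW)_+/(2\psi)$ and $W$ is the steady-state pool prevalence of these activities, as defined in Section~\ref{sec:model} (zero if nobody is active). The equilibrium with the lowest $W$ is Pareto dominant. Take it as the baseline.

A campaign lowers the $\theta_k$. If it does not reduce pool prevalence, then it lowers every activity, so the preceding results apply. A uniform campaign needs no such proviso. Call the constant activities $(a_k-\tau)_+$ with $\tau\geq0$ a \emph{uniform cut}, and denote the resulting steady-state prevalence by $P_\tau$.

\begin{lemma}
\label{lem:pref}
If all $\theta_k$ fall by the same $\delta\geq0$, then every new steady-state equilibrium is a uniform cut of the Pareto dominant baseline.
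\end{lemma}
\begin{proof}
Let $\omega(x)$ be the steady-state pool prevalence of the activities $(\theta_k-x)_+/(2\psi)$, which is continuous in $x$. A new equilibrium has these activities for some $x$ with $x-c\omega(x)=\delta\geq0$. Because $0-c\omega(0)\leq0$, some $x'\in[0,x]$ solves $x'=c\omega(x')$ and so gives an old equilibrium. Therefore $x\geq x'\geq cW_0$. Take $\tau=(x-cW_0)/(2\psi)$.
\end{proof}

\begin{thm}
\label{thm:uniform}
For every population and every uniform cut,
\begin{align*}
P_\tau\leq P_0+\frac{3-2\sqrt2}{4}\qquad\text{and}\qquad P_\tau\leq\max\{P_0,P^\dagger\},
\end{align*}
where $P^\dagger:=\max_{0\leq w\leq\varphi^{-2}}\frac{w(1-3w+w^2)}{(1-2w)(2-w)}\approx0.0895$. Neither constant can be lowered.
\end{thm}

The first bound is attained in equilibrium by a campaign that harms everyone.

\begin{example}
\label{ex:uniform}
Let a share $(2-\sqrt2)/4$ have activity $1+1/\sqrt2$ and the rest activity $\tau:=1-1/\sqrt2$. Take $\theta_k=2\psi a_k$ and $c<2\psi$. Then $\E[a^2]=\E[a]$, so the baseline is a disease-free equilibrium. After both $\theta_k$ fall by $(2\psi-c)\tau$, there is an equilibrium with activities $\sqrt2$ and $0$, pool prevalence $\tau$ and prevalence $(3-2\sqrt2)/4\approx0.0429$. Each type initially had its ideal activity at no risk, so both are strictly worse off, under the old preferences as well as the new.
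\end{example}

\section{Discussion}
\label{sec:discussion}

The long run both confirms and limits the warning in \cite{heinsalu2019}. Abstinence can start an epidemic in which everyone loses, but the room for additional infections is greatest where the disease is rare or absent. Where more than $38.2\%$ of the available partners are infected in the baseline steady state, no abstinence path raises long-run prevalence. Applying the bounds requires no knowledge of preferences or of the distribution of activity.

A campaign may also change who matches with whom. For a disease-free baseline, the bound is unaffected by this. Suppose that a person of type $k$ meets type $j$ at a measurable rate $\mu_{kj}(t)\geq0$, regardless of infection status, so that $\dot Y_k=(1-Y_k)\sum_j\mu_{kj}Y_j-Y_k$.

\begin{prop}
\label{prop:mixing}
If $\E[a^2]\leq\E[a]$, and at all times $\alpha_k\mu_{kj}=\alpha_j\mu_{jk}$ and $\sum_j\mu_{kj}\leq a_k$, then $Q\leq\varphi^{-5}$.
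\end{prop}

The results bound time averages and say nothing about temporary peaks. They do not cover changes that make some people more active than at baseline, such as risk compensation after vaccination. Nor do they bound the loss of welfare, which includes the forgone matches. Finding the sharp bounds for two populations that match with each other, or for a single outbreak with lasting immunity, is left for future work.

\appendix
\section{Appendix}

Time averages are taken over $[0,T_n]$ for a sequence $T_n\to\infty$. All the variables averaged are bounded for $t\geq1$, so along a subsequence their joint empirical distribution converges weakly. A bar denotes expectation under the limit distribution. The derivative of a bounded Lipschitz function has average zero.

Fix $l\in[0,1)$ and a measurable $W:[0,\infty)\to[0,1]$. Define $\gamma(v):=1-l+lv$ and
\begin{align*}
\nu(t):=\int_t^\infty\exp\left(-\int_t^u\gamma(W(t'))\,dt'\right)du,\qquad V:=\av{\nu W}/\av{\nu}\in[0,1].
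\end{align*}
Then $1\leq\nu\leq1/(1-l)$ and $\dot\nu=\gamma(W)\nu-1$. Averaging this equation gives $\av\nu\,\gamma(V)=1$.

\begin{lemma}
\label{lem:ce}
Let $a>l$ and $\dot y=aW(1-y)-y$, with $y(0)\in[0,1]$. Then
\begin{align}
\label{ce}
\av{\nu(1-W)y}\leq\av\nu\,(1-V)f(aV).
\end{align}
If $l=0$, then also $\av y\leq f(aV)$.
\end{lemma}

\begin{proof}
If $l=0$, then $\nu=1$ and $V=\av W$. The deviation $e:=y-f(aV)$ satisfies $\dot e=\frac{a}{1+aV}(W-V)-(1+aW)e$. Multiplying by $e$ and averaging shows that $C:=\av{(W-V)y}\geq0$. Averaging the equation for $y$ gives $(1+aV)\av y=aV-aC$, so $\av y\leq f(aV)$. Finally, $\av{(1-W)y}=(1-V)\av y-C$, which proves~(\ref{ce}).

Now let $l>0$. Put $s:=1-y$, $r:=a/l>1$ and $\kappa:=1+a-r$. Then $\dot s=1-(1+aW)s$, so $s$ is bounded away from zero for $t\geq1$.

\emph{Step 1: reformulation.} Each $n\in[1,1/(1-l)]$ equals $1/\gamma(v)$ for a unique $v\in[0,1]$, and then
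\begin{align}
\label{nv}
\kappa+\frac rn=1+av,\qquad \frac1n+a=1+av+(a-l)(1-v).
\end{align}
On this interval define $\Lambda(n):=(1+an)/(\kappa+r/n)$. It is convex, because $\Lambda''(n)=2r(1+a)(r-1)/(\kappa n+r)^3>0$. Averaging
\begin{align*}
\frac{d}{dt}(\nu s)=\nu-s(1+a\nu)+(a-l)\nu(1-W)s
\end{align*}
gives $(a-l)\av{\nu(1-W)s}=\av{s(1+a\nu)}-\av\nu$. By~(\ref{nv}), $(a-l)\av\nu(1-V)/(1+aV)=\Lambda(\av\nu)-\av\nu$. Since $\av{\nu(1-W)}=\av\nu(1-V)$, inequality~(\ref{ce}) is equivalent to
\begin{align}
\label{goal}
\av{s(1+a\nu)}\geq\Lambda(\av\nu).
\end{align}

\emph{Step 2: eliminating $W$.} The variable $Z:=s\nu^r$ satisfies
\begin{align*}
\frac{d}{dt}\log Z=\frac1s-\frac r\nu-\kappa .
\end{align*}
The product of this derivative with any continuous function of $\log Z$ is the derivative of a bounded function, so it has average zero. Hence under the limit distribution, $1/s-r/\nu-\kappa$ has mean zero conditional on $Z$.

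Condition on $Z$. Let $n$ be the conditional mean of $\nu$, let $M_j$ be the conditional mean of $(\nu/n)^j$, and let $\epsilon:=M_{-1}-1\geq0$. Substituting $s=Z\nu^{-r}$ in the zero-mean condition yields $n^rM_r/Z=\kappa+r(1+\epsilon)/n$. The conditional mean of $s(1+a\nu)$ is therefore
\begin{align}
\label{cond}
\frac{M_r(M_{-r}+anM_{1-r})}{\kappa+r/n+r\epsilon/n}.
\end{align}
By the convexity of $\Lambda$, (\ref{goal}) follows if~(\ref{cond}) is at least $\Lambda(n)$. This is the inequality
\begin{align*}
(M_rM_{-r}-1)+an(M_rM_{1-r}-1)\geq r\epsilon\,\Lambda(n)/n .
\end{align*}
Jensen's inequality gives $M_r,M_{-r},M_{1-r}\geq1$. Also $n\geq1$, and $\Lambda(n)/n\leq1+a-l$ by~(\ref{nv}). It thus suffices to prove
\begin{align}
\label{mom}
(M_rM_{-r}-1)+a(M_rM_{1-r}-1)\geq r\epsilon(1+a-l).
\end{align}

\emph{Step 3: the moment inequality.} Because $a=lr$, (\ref{mom}) is the sum of $1-l$ times the first and $l$ times the second of
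\begin{align}
\label{two}
M_rM_{-r}\geq1+r\epsilon,\qquad M_r(M_{-r}+rM_{1-r})\geq1+r+r^2\epsilon .
\end{align}
The first follows from $M_{-r}\geq(1+\epsilon)^r$. For the second, consider $\chi(x):=x^{-r}+rx^{1-r}-r^2x^{-1}+x^r-rx$ on $x>0$. Its derivative satisfies
\begin{align*}
\chi'(x)/r=x^{-r-1}\left[rx^{r-1}-1-(r-1)x\right]+x^{r-1}-1 .
\end{align*}
If $x<1$, then the arithmetic-geometric mean inequality gives $1+(r-1)x\geq rx^{(r-1)/r}\geq rx^{r-1}$, so $\chi'(x)<0$. If $x>1$, then the bracket is at least $-(r-1)(x-1)$, and
\begin{align*}
(r-1)(x-1)x^{-r-1}\leq(r-1)\log x\leq x^{r-1}-1,
\end{align*}
so $\chi'(x)\geq0$. Hence $\chi\geq\chi(1)=2-r^2$. Taking the conditional mean of $\chi(\nu/n)$ yields
\begin{align*}
M_{-r}+rM_{1-r}+M_r-1\geq1+r+r^2\epsilon .
\end{align*}
The left side is at most $M_r(M_{-r}+rM_{1-r})$, since both factors are at least $1$. This proves~(\ref{two}).
\end{proof}

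\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
If $Q\leq P_0$, then the cutoff at which nobody leaves suffices, so assume $Q>P_0$. Choose $T_n$ along which the average of $P$ tends to $Q$, and define
\begin{align}
\label{Gamma}
\Gamma(v,l,q):=(1-v)\bigl(lq+\E[(a-l)_+f(av)]\bigr)-q .
\end{align}
Let $y_k$ solve $\dot y_k=a_kW(1-y_k)-y_k$ with $y_k(0)=Y_k(0)$, where $W$ is the pool prevalence along the path. Then $Y_k\leq y_k$, because $i_k^S\leq a_k$. By~(\ref{dyn}), for any $l\in[0,1)$,
\begin{align*}
\dot P+P=W\,\E[i^S(1-Y)]=(1-W)\E[i^IY]\leq(1-W)\bigl(lP+\E[(a-l)_+y]\bigr).
\end{align*}
Together with $\dot\nu=\gamma(W)\nu-1$, this gives $\frac{d}{dt}(\nu P)+P\leq\nu(1-W)\E[(a-l)_+y]$. Average, and apply Lemma~\ref{lem:ce} to each type with $a_k>l$. The number $V$ in the lemma, denoted $V_l$ here, is common to these types. Using $\av\nu\gamma(V_l)=1$, the result is $\Gamma(V_l,l,Q)\geq0$. For $l=0$, the lemma gives both $G(V_0)\geq Q$ and $F(V_0)\geq Q$. For $l\geq1$, $\Gamma(0,l,Q)=(l-1)Q\geq0$.

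Thus $\max_v\Gamma(v,l,Q)\geq0$ for all $l\in[0,\max_ka_k]$. The function $\Gamma(\cdot,\cdot,Q)$ is continuous, concave in $v\in[0,1]$ and convex in $l$. By the minimax theorem, some $v^*$ satisfies $\Gamma(v^*,l,Q)\geq0$ for all these $l$. In particular, $G(v^*)\geq Q$.

Suppose $F(v^*)<Q$. Then some $v$ between $v^*$ and $V_0$ has $F(v)=Q$, and $G(v)\geq Q$ by concavity. Lemma~\ref{lem:ss} implies $v\leq W_0$, so $Q\leq P_0$, a contradiction.

Therefore $F(v^*)\geq Q>0$. Remove people in increasing order of activity until $F_\sigma(v^*)=Q$, and let $l$ be the threshold of this cutoff. Then $\E[\sigma af(av^*)]=lQ+\E[(a-l)_+f(av^*)]$, so $G_\sigma(v^*)-F_\sigma(v^*)=\Gamma(v^*,l,Q)\geq0$. By Lemma~\ref{lem:ss}, $W_\sigma\geq v^*$, and so $P_\sigma\geq F_\sigma(v^*)=Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:when}]
By Theorem~\ref{thm:cutoff}, only cutoffs need to be considered. If $\max_ka_k\leq1$, then no cutoff has a reproduction number above $1$. If $\max_ka_k>1$, then keeping only the most active gives $P_\sigma>0$. This settles the case $P_0=0$.

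Let $P_0>0$ and $l=a_{\min}$. With $\Gamma$ as in~(\ref{Gamma}), $\Gamma(v,l,F(v))=G(v)-F(v)$, so $\Gamma(W_0,l,P_0)=0$. Using $a(1-Y_0)=Y_0/W_0$ and $\E[aY_0]=P_0/(1-W_0)$,
\begin{align*}
\frac{\partial\Gamma}{\partial v}(W_0,l,P_0)=-\frac{P_0}{1-W_0}+(1-W_0)\left(\frac{\E[Y_0^2]}{W_0^2}-\frac{l\,\E[Y_0(1-Y_0)]}{W_0}\right),
\end{align*}
which is positive iff~(\ref{test}) holds.

Suppose $P_\sigma>P_0$. Then $W_\sigma>W_0$, because $F_\sigma\leq F$. Also $\Gamma(W_\sigma,l,P_\sigma)\geq G_\sigma(W_\sigma)-P_\sigma=0$. From $P_0=G(W_0)\geq(1-W_0)lP_0$ it follows that $(1-W_\sigma)l<1$, so $\Gamma(W_\sigma,l,q)$ strictly decreases in $q$. Hence $\Gamma(W_\sigma,l,P_0)>0$, and by concavity the derivative above is positive.

Conversely, suppose that the derivative is positive. For $v$ slightly above $W_0$, $\Gamma(v,l,P_0)>0>\Gamma(v,l,F(v))$, so $\Gamma(v,l,q)=0$ for some $q\in(P_0,F(v))$. Since $F(v)-q\to0$ as $v\to W_0$, removing some of the people with activity $l$ achieves $F_\sigma(v)=q$. This cutoff has $G_\sigma(v)-F_\sigma(v)=\Gamma(v,l,q)=0$, so $P_\sigma=q>P_0$.
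\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
Letting $x\to0$ in~(\ref{Delta}) shows that $\Delta\geq0$. By Theorem~\ref{thm:cutoff}, the upper bounds only need to be proved for a cutoff with $Q=P_\sigma>P_0$. Put $V:=W_\sigma>W_0$ and $h:=1/(1-V)$. Then $f(hV)=V$, and by Lemma~\ref{lem:ss},
\begin{align*}
\E[\sigma f(aV)]=Q,\qquad\E[\sigma af(aV)]=hQ .
\end{align*}
The function $g(a):=(1+aW_0)f(aV)=aW_0+(1-W_0/V)f(aV)$ is concave. Jensen's inequality with weights $\sigma f(aV)/Q$ gives $\E[\sigma f(aV)g(a)]\leq Qg(h)$. Define $D(l):=\E[(a-l)^2/(1+aW_0)]$. For any real $l$, the Cauchy--Schwarz inequality gives
\begin{align*}
Q^2(h-l)^2=\bigl(\E[\sigma(a-l)f(aV)]\bigr)^2\leq D(l)\,\E[\sigma f(aV)g(a)].
\end{align*}
Therefore
\begin{align}
\label{cs}
Q(h-l)^2\leq V(1+hW_0)D(l).
\end{align}

\emph{Disease-free baseline.} If $W_0=0$, then $D(1/2)=\E[a^2]-A+1/4\leq1/4$, so~(\ref{cs}) yields
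\begin{align}
\label{gold}
Q\leq\frac{V(1-V)^2}{(1+V)^2}\leq\varphi^{-5}.
\end{align}
The last step holds because the logarithmic derivative $1/V-4/(1-V^2)$ decreases and vanishes at $V=\sqrt5-2=\varphi^{-3}$, where $(1-V)/(1+V)=\varphi^{-1}$.

Conversely, for $0<x<1<z$, give a share $(1-x)/(z-x)$ the activity $z/(x+z-xz)$ and the rest the activity $x/(x+z-xz)$. The reproduction number is $1$. After the low type leaves, prevalence is $\frac{x(1-x)(z-1)}{z(z-x)}$, which is the maximand in~(\ref{Delta}) at $P=0$. It equals $\varphi^{-5}$ at $(x,z)=(\varphi^{-1},\varphi)$. This proves part 1 for $P_0=0$, and that $\Delta(0)=\varphi^{-5}$.

\emph{Endemic baseline.} If $W_0>0$, then~(\ref{ss}) and Lemma~\ref{lem:ss} give
\begin{align*}
D(l)=\frac{P_0}{W_0(1-W_0)}-\frac{2lP_0}{W_0}+l^2(1-P_0).
\end{align*}
The function $D$ is thus the same for all populations with the same $(P_0,W_0)$. One such population with two types is constructed next.

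Put $u:=f(hW_0)$. Then $u>W_0\geq P_0$, because $h(1-W_0)>1$. For $w\in[0,P_0]$, give a share $p:=(P_0-w)/(u-w)$ the activity $h$, and the rest the activity $l$ that solves $f(lW_0)=w$. At pool prevalence $W_0$, the mean infection rate of this population is $P_0$. Its mean activity times $W_0$ is
\begin{align*}
\frac{pu}{1-u}+\frac{(1-p)w}{1-w}=\frac{P_0-uw}{(1-u)(1-w)} .
\end{align*}
By Lemma~\ref{lem:ss}, its steady-state pool prevalence is $W_0$ iff
\begin{align}
\label{match}
\frac{P_0-uw}{(1-u)(1-w)}=\frac{P_0}{1-W_0}.
\end{align}
The left side is $P_0/(1-u)$ at $w=0$ and $P_0/(1-P_0)$ at $w=P_0$, so some $w\in(0,P_0]$ solves~(\ref{match}). Evaluating $D$ in the corresponding two-type population gives $D(l)=p(h-l)^2/(1+hW_0)$. Since $l<h$, (\ref{cs}) becomes $Q\leq pV$. In particular $p>0$, so $w<P_0$. The bound $pV=p(1-1/h)$ is the prevalence in the two-type population after the low type leaves.

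From $1-V=W_0(1-u)/u$ and~(\ref{match}),
\begin{align*}
V-u=\frac{(1-u)(u-W_0)}{u}=\frac{w(u-P_0)(1-u)^2}{u(P_0-uw)} .
\end{align*}
Consequently,
\begin{align}
\label{gain}
pV-P_0=p(V-u)-(1-p)w=\frac{w(u-P_0)}{u-w}\left[\frac{(P_0-w)(1-u)^2}{u(P_0-uw)}-1\right].
\end{align}
This is the maximand in~(\ref{Delta}) at $x=w/P_0$, $z=u/P_0$, so $Q-P_0\leq\Delta(P_0)$.

Conversely, take any $0<w<P_0<u<1$. Equation~(\ref{match}) defines $W_0\in(0,u)$, and $f(hW_0)=u$, $f(lW_0)=w$ define activities with $h>1$. With the share $p$ above, this population has baseline prevalence $P_0$, and the exit of the low type changes prevalence by~(\ref{gain}). Part 1 follows.

\emph{Properties of $\Delta$.} For fixed $(x,z)$, both $1-Pz$ and $(1-Pz)/(1-Pxz)$ are positive and decreasing in $P$. The feasible set in~(\ref{Delta}) shrinks as $P$ rises. Hence $\Delta$ is nonincreasing, which completes part 2.

The ratio $(P_0-w)/(P_0-uw)$ is below $1$ and tends to $1$ as $w\to0$. So for a given $u$, (\ref{gain}) is positive for some $w$ iff $(1-u)^2>u$, that is, iff $u<\varphi^{-2}$. Such a $u>P_0$ exists iff $P_0<\varphi^{-2}$. The $u$ constructed from a cutoff with $Q>P_0$ exceeds $W_0$, so backfiring also requires $W_0<\varphi^{-2}$.
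\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $b:=(a-\tau)_+$, and let $m$ be the mass of people with $b>0$.

\emph{First bound.} Suppose $Q:=P_\tau>P_0$, so the new pool prevalence $V$ exceeds $W_0$. Put $\beta:=1/(1-V)$ and $p:=Q/V$. By Lemma~\ref{lem:ss}, $p\leq m$, $\E[b]=p\beta$ and $\E[bf(bV)]=\beta Q$. The variable $\min\{a,\tau\}$ equals $\tau$ on a set of mass $p$. Let $l\in[0,\tau]$ be its mean outside this set ($l=\tau$ if $p=1$). Consider the two-type population with a share $p$ at activity $h:=\beta+\tau$ and the rest at $l$, and mark its quantities by a tilde. Its mean activity is $A$.

For $v\in(0,V]$ and $v':=v/(1+\tau v)$,
\begin{align*}
f(av)=f(\min\{a,\tau\}v)+\frac{f(bv')}{1+\tau v}.
\end{align*}
By concavity, the mean of the first term on the right is at most $pf(\tau v)+(1-p)f(lv)$. The ratio $f(bv')/f(bV)=\frac{v'(1+bV)}{V(1+bv')}$ is concave in $b$, because $v'\leq V$. Jensen's inequality with weights $f(bV)/Q$ thus gives $\E[f(bv')]\leq pf(\beta v')$. Adding these bounds, $F(v)\leq\tilde F(v)$. For $v\in(W_0,V]$ it follows that $\tilde F(v)>v(1-v)A$, so $\tilde W_0\leq W_0$ by Lemma~\ref{lem:ss}.

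Let $\rho:=\max\{1,\tilde\E[a^2]/A\}$. If $\rho>1$, then~(\ref{ss}) gives $\rho-1=\tilde\E[a^2f(a\tilde W_0)]/A\leq h\tilde W_0$. In either case $\rho-1\leq hW_0$. Since $ph\leq A$ and $h-l\geq\beta$,
\begin{align*}
\frac{p(\rho-1)}{h-l}\leq AW_0(1-V)\leq P_0,\qquad Q\leq p\left(1-\frac1{h-l}\right).
\end{align*}
With $e:=(h-l)/\rho-1$, these imply $0<Q-P_0\leq pe/(1+e)=:\xi^2$, where $e,\xi>0$.

Dividing the two activities by $\rho$ gives $\lambda:=l/\rho$ and $\lambda+1+e$, with a reproduction number of at most $1$. This means
\begin{align*}
\lambda^2-[1-2p(1+e)]\lambda+pe(1+e)\leq0 .
\end{align*}
Hence $\lambda>0$ and $1\geq2p(1+e)+2\sqrt{pe(1+e)}$. Substituting $p=\xi^2(1+e)/e$,
\begin{align*}
1\geq2\xi+4\xi^2+2\xi(1+\xi)e+\frac{2\xi^2}{e}\geq2\xi+4\xi^2+4\xi\sqrt{\xi(1+\xi)} .
\end{align*}
The last expression increases in $\xi$ and equals $1$ at $\xi=(\sqrt2-1)/2$. So $Q-P_0\leq(3-2\sqrt2)/4$, with equality in Example~\ref{ex:uniform}.

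\emph{Second bound.} By~(\ref{ss}), $P_\tau$ is continuous in $\tau$. Where it is positive, it is differentiable, except at the finitely many $\tau=a_k$. At a point of differentiability with $P_\tau>0$, write $P,W,Y$ for the steady-state values, and let
\begin{align*}
B:=\E[b],\qquad U:=\E[b(1-Y)^2],\qquad N:=\E[1_{\{b>0\}}(1-Y)^2].
\end{align*}
Differentiating $P=\E[f(bW)]=W(1-W)B$ with respect to $\tau$ gives $P'=UW'-WN=(1-2W)BW'-W(1-W)m$. Eliminating $W'$,
\begin{align}
\label{deriv}
[U-(1-2W)B]\,P'=W\,[(1-2W)BN-(1-W)Um].
\end{align}
Jensen's inequality with weights $b/B$ gives $U\geq(1-W)^2B$, so the coefficient on $P'$ is positive. Also $WU=\E[Y(1-Y)]$, so $N=m-P-WU\leq m-(2-W)P$. If $P'>0$, then~(\ref{deriv}) implies $(1-2W)N>(1-W)^3m$. Hence $W<1/2$ and
\begin{align*}
(1-2W)(2-W)P<mW(1-3W+W^2).
\end{align*}
This forces $W<\varphi^{-2}$ and $P<P^\dagger$. So $P_\tau$ is nonincreasing wherever it is at least $P^\dagger$, which proves the bound.

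For sharpness, let $w$ attain the maximum that defines $P^\dagger$, and take $P\in(0,P^\dagger)$. Give a share $P/w<1$ the activity $1/(1-w)$ and the rest the activity $\eta>0$, so that $m=1$ at $\tau=0$. As $\eta\to0$, $(P_0,W_0)\to(P,w)$ and $U/B\to(1-w)^2$. The right side of~(\ref{deriv}) at $\tau=0$ therefore has a positive limit. Small uniform cuts thus raise prevalence from baselines arbitrarily close to $P^\dagger$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixing}]
For $t\geq1$, each $Y_k$ is bounded away from $1$. By the symmetry of $\alpha_k\mu_{kj}$,
\begin{align*}
\frac{d}{dt}\E[-\log(1-Y)]=\sum_{j,k}\alpha_j\mu_{jk}Y_j-\E\left[\frac{Y}{1-Y}\right]\leq\E[aY]-\E\left[\frac{Y}{1-Y}\right].
\end{align*}
Suppose $Q>0$, average along a sequence that attains $Q$, and put $V:=\av{\E[Y^2]}/Q\in(0,1)$. Jensen's inequality, the Cauchy--Schwarz inequality and $\E[(a-1/2)^2]\leq1/4$ give
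\begin{align*}
\frac{Q}{1-V}\leq\av{\E[Y/(1-Y)]}\leq\av{\E[aY]}\leq\frac Q2+\frac{\sqrt{VQ}}{2}.
\end{align*}
Rearranging yields~(\ref{gold}).
\end{proof}

\end{document}
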